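# The Regret Spectrum of Bandit Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suggala, Sun, Netrapalli and Hazan (2024) obtained $\tilde O(\sqrt T)$ regret for linear quadratic (LQ) control with adversarial costs and bandit feedback. We determine, plant by plant, how far this rate can be lowered.

Under Gaussian noise it can always be lowered. We give a formula for the minimax regret of every plant, tight up to logarithmic factors. The regret is $\tilde\Theta(T^\mu)$ for a rational number $\mu<1/2$.

We then study which exponents occur. No plant has an exponent strictly between $0$ and $1/6$, and $1/6$ is attained. Every rational number in $[2/5,1/2)$ is the exponent of an explicit single-input plant. For such plants the threshold $2/5$ is exact: below it, exponents can accumulate only at $1/3$ and $3/8$.

Under adversarial noise no improvement is possible. Every plant whose input affects its output forces $\Omega(\sqrt T)$ regret.

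## 1 Introduction

In the bandit LQ problem a learner controls a known linear system. At time $t$ it sees an output $y_t$, applies an input $u_t$, and is told one number, the cost
$$c_t=y_t^\top Q_ty_t+u_t^\top R_tu_t .$$
An adversary selects the matrices $Q_t,R_t$. The learner is compared with the best linear policy in hindsight.

Regret $\tilde O(\sqrt T)$ is known for stochastic noise (Cassel and Koren, 2020), semi-adversarial noise (Sun et al., 2023) and adversarial noise (Suggala et al., 2024). The rate is considered optimal because of Shamir's (2013) lower bound. That bound concerns noisy evaluations of quadratics with a linear term. LQ costs are homogeneous and observed exactly, and the bound says nothing about a given plant. We ask which rates actually occur.

### 1.1 Our contributions to control with Gaussian noise

> **Contribution 1.** The minimax regret of every Gaussian plant is given, up to logarithms, by a formula in the stationary covariances of its optimal closed loops. Its exponent is rational and at most $\frac12-\frac1{2(d_y+d_u)}$, where $d_y,d_u$ are the output and input dimensions.

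We call the set of these exponents the *regret spectrum*.

> **Contribution 2.** The spectrum misses $(0,1/6)$. It contains $1/6$ and every rational in $[2/5,1/2)$. Below $2/5$, its single-input part can accumulate only at $1/3$ and $3/8$.

### 1.2 Our contribution to nonstochastic control

> **Contribution 3.** In the model of Suggala et al., the $\sqrt T$ rate is optimal on every plant with a nonzero transfer function.

| Paper | Noise | Plants | Regret |
|---|---|---|---|
| Cassel and Koren (2020) | stochastic | fully observed | $\tilde O(\sqrt T)$ |
| Sun et al. (2023) | semi-adversarial | all | $\tilde O(\sqrt T)$ |
| Suggala et al. (2024) | adversarial | all | $\tilde O(\sqrt T)$ |
| **Theorem 3** | adversarial | each nontrivial plant | $\Omega(\sqrt T)$ |
| **Theorems 4 and 5** | Gaussian | each plant | $\tilde\Theta(T^\mu)$, $\mu\in\{0\}\cup[\frac16,\frac12)$ |
| **Theorem 6** | Gaussian | explicit examples | any rational $\mu\in[\frac25,\frac12)$ |

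The earlier bounds assume bounded noise. Gaussian noise is $O(\sqrt{\log T})$ with high probability.

### 1.3 Related works

**Online control.** Gradu et al. (2020) and Sun and Lu (2024) treat bandit control with non-quadratic costs. Polylogarithmic regret is possible when the cost functions are revealed (Agarwal et al., 2019; Simchowitz, 2020). In that setting Akbari et al. (2019) apply Riccati updates to averaged costs. Our benchmark class is due to Simchowitz et al. (2020).

**Unknown dynamics.** With known costs and an unknown system, regret is governed by perturbations that the optimal feedback cannot detect (Simchowitz and Foster, 2020; Cassel et al., 2020; Liu, 2026a). Our lower bounds use the same principle. Closest in spirit is Liu (2026b), who studies minimax rates for adaptive LQG control and exhibits a $T^{1/3}$ rate near a vanishing gain. Here the dynamics are known, and the hidden costs change in every round.

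**Tools.** We borrow the parametrization by closed-loop responses (Anderson et al., 2019), the linear bandit estimator (Dani et al., 2007), and delayed updates (Gradu et al., 2020). The idea of exploring when the stakes are low appears in Wu et al. (2018).

### 1.4 Paper organization

Section 2 defines the problem and the regret formula. Section 3 gives the algorithm, Section 4 the lower bounds, and Section 5 the spectrum. All proofs are in the appendices.

### 1.5 Notations

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the $\ell^2$ norm of a sequence, $*$ for convolution, and $\mathrm{sd}$ for standard deviation. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the plant and the range of the costs. The horizon $T$ is large. Put $d=d_y$, $n=d_y+d_u$, $z_t=(y_t,u_t)$ and $h=\lceil\log^2T\rceil$.

## 2 Preliminaries

### 2.1 The bandit LQ problem

The system is
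$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+e_t,\qquad x_1=0 .$$
Let $\mathcal D$ be the space of symmetric block-diagonal matrices $\Delta=\mathrm{diag}(\Delta_Q,\Delta_R)$.

**Assumption 1 (Stabilizability).** $A+BKC$ is stable for a known $K$.

**Assumption 2 (Costs).** The matrices $\theta_t=\mathrm{diag}(Q_t,R_t)$ are fixed in advance and lie in $\Theta_\beta=\{\theta\in\mathcal D:\beta^{-1}I\preceq\theta\preceq\beta I\}$, where $\beta>1$.

Any range of eigenvalues takes this form after rescaling.

A disturbance response controller (DRC) plays $u_t=Ky_t+\sum_{j<m}M^{[j]}y^K_{t-j}$. Here $y^K$ is the output under the feedback $K$, and $\sum_j\|M^{[j]}\|_{\rm op}\le R_{\mathcal M}$. We take $m\ge h$ and $R_{\mathcal M}$ at least a large constant, both at most polylogarithmic in $T$. Regret is the learner's total cost minus that of the best DRC in hindsight.

**Definition (Gaussian plant).** The noise is $w_t=F\nu_t$, $e_t=S\nu_t$, where the $\nu_t\sim N(0,I_d)$ are i.i.d. and independent of the costs. The matrices $F,S$ are known, $S$ is invertible, and $A-FS^{-1}C$ is stable.

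This is the innovation form that the steady-state Kalman filter gives to a standard LQG system. For a Gaussian plant, $\mathcal R_T(\beta)$ denotes the larger of $1$ and the minimax expected regret.

### 2.2 Responses

Substituting $u_t=Ky_t+v_t$ gives $z=H*\nu+G*v$, where $H$ and $G$ decay exponentially and $G_0=(0;I)$. The map $(\nu,v)\mapsto z$ has the causal, exponentially stable inverse
$$v_t=u_t-Ky_t,\quad \nu_t=S^{-1}(y_t-Cx_t),\quad x_{t+1}=(A-FS^{-1}C)x_t+Bu_t+FS^{-1}y_t. \tag{1}$$
So $\mathcal T=\{G*V:V\in\ell^2\}$ is a closed subspace of the square-summable $n\times d$ matrix sequences. Let $\Pi$ be the orthogonal projection onto it.

A *response* is an element $X\in H+\mathcal T$. It describes a linear policy with trajectory $X*\nu$ and stationary cost $J_\theta(X)=\langle X,\theta X\rangle$. The optimal response $Z=Z(\theta)$ is characterized by $\Pi\theta Z=0$.

Let $P$ and $K_\theta$ be the stabilizing Riccati solution and gain for $(A,B,C^\top QC,R)$. Then
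$$Z_0=(S;U_0),\qquad U_0=-(R+B^\top PB)^{-1}B^\top PF,\qquad Z_j=(C;K_\theta)(A+BK_\theta)^{j-1}(F+BU_0).$$
Since $P$ is continuous in $\theta$, we have $|Z_j(\theta)|\lesssim\lambda^j$ on $\Theta_\beta$ for some $\lambda<1$. The stationary covariance $\Sigma(\theta)=\sum_jZ_jZ_j^\top$ is continuous. It is also semialgebraic, being defined by Riccati and Lyapunov equations.

### 2.3 The regret formula

For $z\sim N(0,\Sigma(\theta))$, $\Delta\in\mathcal D$ and $\delta>0$, put
$$s^2=\mathbb E|\Delta z|^2=\|\Delta Z(\theta)\|^2,\qquad \iota^2=\mathbb E\frac{(z^\top\Delta z)^2}{|z|^4},\qquad p(\delta)=\mathbb P(|z|\le\delta).$$
The quantity $s$ measures how much a change of cost along $\Delta$ matters. The quantity $\iota$ measures how visible it is without exploration. Define
$$\rho_T(\beta)=1\vee\sup_{\theta\in\Theta_\beta,\ |\Delta|=1,\ \delta>0}\ \min\left\{\frac{s^2}{\iota^2+p(\delta)},\ s\delta\sqrt T\right\}. \tag{2}$$

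We have $s\lesssim1$, and $p(\delta)\ge1/2$ once $\delta$ exceeds a constant. Hence
$$\text{each minimum in (2) is }\lesssim1+s\sqrt T\lesssim1+s^2T. \tag{3}$$
In particular $\rho_T\lesssim\sqrt T$, and adding $O(1/T)$ to $\iota^2$ changes $\rho_T$ by at most a constant factor.

Let $\phi(z)\in\mathcal D$ be the block-diagonal part of $zz^\top/|z|^2$. The feedback is equivalent to $c_t/|z_t|^2=\langle\theta_t,\phi(z_t)\rangle$. Bounding the sine of the angle between $z$ and $z'$ gives
$$|\phi(z)-\phi(z')|^2\le2\min\Big\{1,\frac{|z-z'|^2}{|z'|^2}\Big\}\le2\cdot\mathbf 1\{|z'|\le\delta\}+\frac{2|z-z'|^2}{\delta^2}. \tag{4}$$

## 3 SBE: Small-Ball Exploration

The information in $c_t$ depends only on the direction of $z_t$. When $|z_t|\le\delta$, this direction can be randomized at cost $\delta^2$. SBE follows the leader on estimated costs and explores only in such rounds.

**Algorithm 1 (SBE).** Fix $\beta^+>\beta$. Set $\rho=\rho_T(\beta^+)$, $\Lambda=h^2\rho$, $N_t=\Lambda+t$ and $\epsilon_t^2=\Lambda/N_t$. Let $\vartheta_t=I$ for $t\le0$. Write $\bar\vartheta_t$ for the projection of $\vartheta_t$ onto $\Theta_{\beta^+}$, and $X_t=Z(\bar\vartheta_t)$. Let $\mathcal F_t$ be the history through round $t$. Let $\mathcal E_t$ be the event that $\vartheta_r\in\Theta_{\beta^+}$ and $|\nu_r|\le T$ for all $1\le r\le t$.

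For $t=1,\dots,T$:

1. Recover $\nu_t$ by (1), and set $Z^t=X_{t-2h}$.
2. Form $z_t^0=\sum_{j<\min(h,t)}Z^t_j\nu_{t-j}+g_t'$. Here $g'_t$ is a fresh centered Gaussian with covariance $\sum_{j\ge\min(h,t)}Z_j^tZ_j^{t\top}$.
3. With $p$ computed at $\bar\vartheta_{t-2h}$, solve $p(\delta_t)\delta_t^2=\epsilon_t^2$. Set $\zeta_t=\delta_tg_t\mathbf 1\{|z_t^0|\le\delta_t\}$, with $g_t$ uniform on the unit ball of $\mathbb R^{d_u}$.
4. Play the input block of $z_t=\sum_{r\le t}(Z^r_{t-r}\nu_r+G_{t-r}\zeta_r)$. By superposition this is a trajectory of the plant.
5. Let $\Gamma_t=\mathbb E[\phi(z_t)\otimes\phi(z_t)\mid\mathcal F_{t-2h}]$. On $\mathcal E_{t-2h}$ set $\hat\theta_t=\Gamma_t^{-1}\phi(z_t)\,c_t/|z_t|^2$. Otherwise set $\hat\theta_t=0$.
6. Set $\vartheta_t=(\Lambda I+\sum_{r\le t}\hat\theta_r)/N_t$.

Because of the delay, $\Gamma_t$ involves only quantities known to the learner.

**Theorem 1 (SBE regret).** For every Gaussian plant and $\beta<\beta^+$, SBE has expected regret $\tilde O(\rho_T(\beta^+))$.

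**Proof overview.** The dithers cost $\sum_t\epsilon_t^2=\tilde O(\rho)$. They give information of order $\iota^2+p(\delta_t)$ in each direction, which by (2) is at least of order $s^2/\rho$. The usual logarithmic bound for following the leader is therefore multiplied by $\rho$. See Appendix B.

## 4 Lower Bounds for the Bandit LQ Problem

**Theorem 2 (Gaussian noise).** For every Gaussian plant and $1<\beta^-<\beta$, we have $\mathcal R_T(\beta)\gtrsim\rho_T(\beta^-)$.

**Theorem 3 (Adversarial noise).** Suppose Assumption 1 holds, $\beta>1$, and $CA^jB\ne0$ for some $j\ge0$. Every controller has expected regret $\Omega(\sqrt T)$ on some oblivious sequence of bounded noises and costs in $\Theta_\beta$.

**Proof idea.** Adding a random multiple of $I$ to $\theta_t$ adds noise of constant size to $\langle\theta_t,\phi(z_t)\rangle$. A learner with low regret stays near the optimal trajectory, and (4) then limits its information. An adversary who also chooses the disturbances can select, in each round, a perturbation that is invisible on that trajectory. See Appendix C.

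## 5 The Regret Spectrum

**Theorem 4 (Regret exponent).** Every Gaussian plant has a nondecreasing function $\mu(\beta)$, taking finitely many rational values, such that $\mathcal R_T(\beta)=\tilde\Theta(T^{\mu(\beta)})$ for all but finitely many $\beta$. Moreover $\mu(\beta)\le\frac12-\frac1{2n}$.

The *exponent of the plant* is $\mu=\max_\beta\mu(\beta)$. It gives the rate for all large $\beta$.

**Theorem 5 (Gap).** Every Gaussian plant has $\mu=0$ or $\mu\ge1/6$.

Superscripts on $y_t$ and $\nu_t$ denote coordinates.

**Theorem 6 (Examples).** The following hold for every $\beta>1$.

(a) The single-input plant $y^1_t=\nu^1_t+u_{t-1}$, $\ y^2_t=\nu^2_t+\nu^1_{t-2}$, $\ y_t^3=\nu_t^3$ has $\mathcal R_T(\beta)=\tilde\Theta(T^{1/6})$.

(b) For integers $a\ge2$ and $d\ge b\ge2a$, consider the single-input plant
$$y^j_t=\nu^j_t+\begin{cases}u_{t-j},&1\le j\le a,\\ -\nu^{j-1}_{t-1},&a<j\le b,\\ 0,&b<j\le d.\end{cases}$$
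It has $\mathcal R_T(\beta)=\tilde\Theta(T^\mu)$ with
$$\frac1\mu=2+\frac2d+\frac{(d+2)a}{db}.$$
Every rational $\mu\in[2/5,1/2)$ arises in this way.

**Theorem 7 (Threshold).** The exponents of single-input Gaussian plants, over all state and output dimensions, have no accumulation point in $[0,2/5)$ other than possibly $1/3$ and $3/8$.

**Proof overview.** Two statistics of the optimal closed loop drive these results:
$$\omega(\theta)=(\mathbb E|u|^2)^{1/2},\qquad \tau(\theta)=\min_{|v|=1,\ k}\mathrm{sd}(v^\top u-k^\top y)\le\omega(\theta).$$
The first is the size of the input. The second is the part of it that the current output does not explain, which lets the learner tell $R$ from $Q$. With one input, the exponent is determined by $d$ and the order of contact $\ell$ in $\tau\gtrsim\omega^\ell$.

Smoothness excludes $1<\ell<2$. The plant in (b) has $\ell=b/a$, because its optimal input is nearly static only when $1-f\mathsf L^a$ is nearly divisible by $1-\kappa\mathsf L$, that is, when $f\approx\kappa^a$. Below $2/5$, either $\ell=1$ or $d$ is bounded, and for bounded $d$ the possible orders are discrete. See Appendix D.

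## 6 Conclusions, discussions, and future work

The $\sqrt T$ rate is tight on every nontrivial plant under adversarial noise, and on no plant under Gaussian noise. The improvement uses homogeneous costs, exact feedback and a known noise law. Several questions remain.

- **Several inputs.** We do not know whether multi-input plants fill part of $(1/6,2/5)$ densely.
- **Computation.** SBE uses exact conditional expectations, and we have not analyzed its running time.
- **Sharper bounds.** The logarithmic factors and the dependence of the constants on the plant are open.

## Appendix A Basic Estimates

We often use the equivalence of all norms on quadratic polynomials in a fixed number of variables.

**Lemma 8 (Gaussian estimates).** The following hold uniformly for $\theta\in\Theta_\beta$ and $|\Delta|=1$.

(a) Let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $\Sigma^{1/2}$. Then $\sigma_1\asymp\sigma_d\asymp1$, $\sigma_{d+1}\le\omega$ and $\sigma_n\asymp\tau$. Also $p(\delta)\asymp\prod_j\min(1,\delta/\sigma_j)\lesssim\delta^d$.

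(b) $\iota\gtrsim|\Sigma^{1/2}\Delta\Sigma^{1/2}|\asymp(\mathbb E(z^\top\Delta z)^2)^{1/2}$.

(c) $\iota^2\gtrsim p(\tau)\gtrsim\tau^{n-1}$, and $\iota^2+p(\delta)\gtrsim\min(1,\delta)^{n-1}$.

(d) If $\zeta$ is linear in $z$, $\mathrm{sd}(\zeta)\le\epsilon\lesssim1$ and $q\in\{2,4\}$, then
$$\mathbb E\min(1,|\zeta|^q/|y|^q)\lesssim\epsilon^{\min(q,d)}\log(2+1/\epsilon).$$

*Proof.* (a) We have $\mathrm{Cov}(y)\succeq SS^\top$, and $z$ is a well-conditioned linear image of the independent pair $(y,u-\mathbb E[u|y])$. With the min-max principle this gives the eigenvalue bounds. To estimate $p$, compare the ball with cubes in the eigenbasis.

(b) Write $z=\Sigma^{1/2}g$ with $g$ standard Gaussian. Restrict to $|g|\le1$, where $|z|\lesssim1$.

(c) On the ball of radius $\tau$, the density of $z$ is constant up to a bounded factor. This gives $\iota^2\gtrsim p(\tau)$. By (a), $p(\delta)\gtrsim\min(1,\delta)^{n-1}$ for $\delta\ge\tau$. Both claims follow.

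(d) Use $\mathbb E[|\zeta|^q\mid y]\lesssim\epsilon^q(1+|y|^q)$ and Jensen's inequality. Then integrate over $y$ in polar coordinates. ∎

**Lemma 9 (Sensitivity).**

(a) Every response $X$ satisfies $\|X-Z(\theta)\|\asymp\|\Pi\theta X\|$.

(b) $s\lesssim\|\Pi\Delta Z(\theta)\|+\iota$.

*Proof.* (a) We have $\Pi\theta X=\Pi\theta(X-Z)$. On $\mathcal T$, the operator $\Pi\theta$ lies between $\beta^{-1}$ and $\beta$.

(b) Apply (1) to each column of $\Delta Z$. Since $Z-H\in\mathcal T$ decays exponentially, we obtain $\Delta Z=Z*\Psi+E$ with $E\in\mathcal T$ and $\|\Psi\|+\|E\|\lesssim s$. Hence
$$s^2=\langle E,\Pi\Delta Z\rangle+\sum_{j,k}\mathrm{tr}(\Psi_k^\top Z_j^\top\Delta Z_{j+k})\lesssim s\|\Pi\Delta Z\|+s\sum_j|Z_j^\top\Delta\Sigma^{1/2}|.$$
Apply the Cayley–Hamilton theorem to the stable matrix $A+BK_\theta$, of size $d_x$. It shows that each $Z_j$ is a linear combination of $Z_0,\dots,Z_{d_x}$ with coefficients decaying exponentially in $j$, uniformly on $\Theta_\beta$. So the last sum is $\lesssim|\Sigma^{1/2}\Delta\Sigma^{1/2}|\lesssim\iota$. ∎

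**Lemma 10 (The benchmark).**

(a) If a response has $|X_j|\lesssim\lambda^j$, some fixed DRC has expected total cost at most that of $X*\nu$ plus $O(1)$. The costs may depend on the noise.

(b) For fixed costs with mean $\bar\theta$, the expected cost of the best DRC in hindsight is at least $TJ_{\bar\theta}(Z(\bar\theta))-\tilde O(1)$.

*Proof.* The DRC $M$ has response $Z^M=H+G*M*H^y$, where $H^y$ is the output block of $H$.

(a) Write $X=H+G*V$. By (1), $H^y$ has an exponentially decaying inverse. Truncate $V*(H^y)^{-1}$ to length $m$ to obtain $M$. Then $\|Z^M-X\|\le1/T$, which suffices.

(b) Put $J=J_{\bar\theta}$, $Z^*=Z(\bar\theta)$ and $L=m+h$. Truncating $Z^*$ and all $Z^M$ to length $L$ changes the quantities below by $o(1)$ in expectation, uniformly in $M$.

For $X$ of length $L$, write the total cost of $X*\nu$ as $TJ(X)+q(X)$. Each of the $O(L^2)$ coefficients of the quadratic form $q$ is a sum of $T$ terms with bounded second moments. These terms are $L$-dependent, and all but $L$ of them are centered. Thus $\mathbb E\|q\|^2=\tilde O(T)$ and $\mathbb Eq(Z^*)\ge-\tilde O(1)$.

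For $r=\|Z^M-Z^*\|$, strong convexity gives
$$TJ(Z^M)+q(Z^M)\ge TJ(Z^*)+q(Z^*)+Tr^2/\beta-\tilde O(\|q\|r).$$
Minimize over $r$ and take expectations. ∎

## Appendix B Regret of SBE: Proof of Theorem 1 (Section 3)

Put $\gamma_t=p(\delta_t)$, $a_t=\|\hat\theta_tZ^t\|$ and $b_t=\|X_t-X_{t-1}\|$. Write $|\Delta|_t^2=\langle\Delta,\Gamma_t\Delta\rangle$. We have $h^2\le\Lambda\le T$ and $\delta_t\lesssim1$, so $\gamma_t\gtrsim\epsilon_t^2$. Both $N_t$ and $\epsilon_t$ change by at most a factor $2$ over $3h$ rounds.

**Lemma 11.** For every $t$:

(a) On $\mathcal E_{t-2h}$, all $\Delta\in\mathcal D$ satisfy $\epsilon_t^2|\Delta|^2+\rho^{-1}\|\Delta Z^t\|^2\lesssim|\Delta|_t^2$.

(b) On $\mathcal E_t$, $b_t\le\epsilon_th^{-3/2}$.

*Proof.* Assume (b) at all earlier times. To prove (a), condition on $\mathcal F_{t-2h}$. For $t-h<r\le t$, the vector $z^0_r$ then has exactly the law $N(0,\Sigma(\vartheta_{r-2h}))$. Therefore $\mathbb E|\zeta_r|^2\le\epsilon_r^2$.

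*Step 1: $z_t$ is close to $z_t^0$.* The drift of the responses over lags below $h$ contributes a second moment of at most $\sum_{j<h}\|Z^{t-j}-Z^t\|^2\lesssim\epsilon_t^2$. The recent dithers contribute $O(\epsilon_t^2)$. Older terms contribute $O(\lambda^{2h}T^2)$, and $g_t'$ contributes $O(\lambda^{2\min(h,t)})$. Since $\epsilon_t^2\ge1/(1+t)$, the vectors $z_t$ and $z_t^-=z_t-G_0\zeta_t$ satisfy
$$\mathbb E|z_t-z_t^0|^2+\mathbb E|z^-_t-z_t^0|^2\lesssim\epsilon_t^2=\gamma_t\delta_t^2. \tag{5}$$

*Step 2: exploration reveals every direction.* By (5) and Markov's inequality, there is a constant $c_1$ such that the event $\{|z_t^0|\le\delta_t,\ |z_t^-|\le c_1\delta_t\}$ has probability at least $\gamma_t/2$. This event is independent of $g_t$. On it $|z_t|\lesssim\delta_t$, and $z_t^\top\Delta z_t/\delta_t^2$ is a polynomial in $g_t$ with quadratic part $\Delta_R$. So $|\Delta|_t^2\gtrsim\gamma_t|\Delta_R|^2$.

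With constant probability, $|\nu_t|\le1$ and the $\mathcal F_{t-1}$-measurable part of $z_t$ is $O(1)$. There $|z_t|\lesssim1$, and $y_t^\top\Delta_Qy_t$ is a polynomial in $\nu_t$ with quadratic part $S^\top\Delta_QS$. So $|\Delta_Q|\lesssim|\Delta|_t+|\Delta_R|$. Together these give $\gamma_t|\Delta|^2\lesssim|\Delta|_t^2$.

*Step 3: conclusion of (a).* Let $|\Delta|=1$, and evaluate $s,\iota$ at $\vartheta_{t-2h}$. By (4) and (5), $\iota^2\lesssim|\Delta|_t^2+\gamma_t$. Hence $\iota^2+\gamma_t\lesssim|\Delta|_t^2$. By (2), either $s^2\le\rho(\iota^2+\gamma_t)$ or
$$s^2\le\frac{\rho^2}{T\delta_t^2}=\frac{\rho^2\gamma_t}{T\epsilon_t^2}\le2\rho\gamma_t .$$
This proves (a).

*Step 4: proof of (b).* On $\mathcal E_{t-2h}$ the estimator $\hat\theta_t$ is conditionally unbiased. Also $\mathbb E[\langle\phi(z_t),\Gamma_t^{-1}\phi(z_t)\rangle\mid\mathcal F_{t-2h}]=\dim\mathcal D$. So (a) gives
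$$\mathbb E[a_t^2|\mathcal F_{t-2h}]\lesssim\rho,\qquad a_t\lesssim\frac{\sqrt\rho}{\epsilon_t},\qquad |\hat\theta_t|+\mathbb E[|\hat\theta_t|^2|\mathcal F_{t-2h}]\lesssim\frac{N_t}\Lambda. \tag{6}$$
On $\mathcal E_t$ we have $\Pi\vartheta_tX_{t-1}=\Pi\hat\theta_tX_{t-1}/N_t$. Lemma 9(a) then gives
$$b_t\lesssim\frac{a_t}{N_t}+\frac1\Lambda\sum_{j=1}^{2h-1}b_{t-j}. \tag{7}$$
By (6) and the induction hypothesis, the right side is $O(\epsilon_th^{-2})$, with a constant independent of $t$. This proves (b) for large $T$. ∎

**The good event.** Split the sequence $\hat\theta_r-\theta_r\mathbf 1_{\mathcal E_{r-2h}}$, $r\le t$, into residue classes modulo $2h$. Each class is a martingale difference sequence. By (6), its increments are $O(N_t/\Lambda)$ and its total conditional variance is $O(N_t^2/(h\Lambda))$.

For fixed $c>0$, Freedman's inequality bounds the probability that a class sum exceeds $cN_t/h$ in norm by $e^{-\Omega(\Lambda/h)}\le e^{-\Omega(h)}$. If this never happens and all $|\nu_r|\le T$, induction shows that $\vartheta_t$ stays within $2c$ of $\Theta_\beta$. Taking $c$ small, $\mathcal E_T$ fails with probability below any power of $1/T$. The quantities $b_t$ and $J_{\hat\theta_t}(\cdot)$ used below are polynomially bounded, so failure contributes $o(1)$.

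**Regret of the responses.** On $\mathcal E_T$, square (7), multiply by $N_t$ and sum. Since $h/\Lambda\to0$, the last term is absorbed, leaving
$$\sum_tN_tb_t^2\lesssim\sum_ta_t^2/N_t .$$
By (6), the right side has expectation $O(\rho\log T)$.

Let $Z^*=Z(\bar\theta)$. On $\mathcal E_T$, the response $X_t$ minimizes $\Lambda J_I+\sum_{r\le t}J_{\hat\theta_r}$. The be-the-leader inequality gives $\sum_t(J_{\hat\theta_t}(X_t)-J_{\hat\theta_t}(Z^*))\lesssim\Lambda$. With $B_t=\|X_t-Z^t\|\le\sum_{j<2h}b_{t-j}$,
$$J_{\hat\theta_t}(Z^t)-J_{\hat\theta_t}(X_t)\le2a_tB_t+|\hat\theta_t|B_t^2\lesssim a_t^2/N_t+N_tB_t^2 .$$
Summing and using unbiasedness,
$$\mathbb E\sum_tJ_{\theta_t}(Z^t)\le TJ_{\bar\theta}(Z^*)+\tilde O(\rho).$$

**Actual cost.** In the order $\nu_1,g_1,\nu_2,g_2,\dots$, each term in line 4 is a previously determined matrix times a fresh centered vector. The cross terms therefore vanish in expectation, and
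$$\mathbb Ec_t\le\mathbb EJ_{\theta_t}(Z^t)+O\Big(\sum_{j<t}\lambda^j\big(\mathbb E\|Z^{t-j}-Z^t\|+\epsilon_{t-j}^2\big)\Big).$$
The errors sum to $O(\mathbb E\sum_tb_t+\Lambda\log T)$. This is $\tilde O(\rho)$, since $b_t\le N_tb_t^2+1/N_t$. Lemma 10(b) completes the proof. ∎

## Appendix C Lower Bounds (Section 4)

Fix a controller, and let $\mathcal R\ge1$ bound its expected regret on all admissible instances. By averaging, the same bound holds on random instances.

### C.1 Construction and testing lemma

In this subsection the $\nu_t$ need only be i.i.d. and centered, with identity covariance and a density.

Fix $\theta\in\Theta_{\beta^-}$, and put $z^*=Z(\theta)*\nu$, $\eta=z-z^*$ and $U=\sum_{t\le T}|\eta_t|^2$. Let $\Delta_t\in\mathcal D$ be a function of $\nu_1,\dots,\nu_t$ with $|\Delta_t|\le1$. For a small constant $c_0$, the costs
$$\theta_t=\theta+c_0\chi_t\Delta_t+c_0\xi_tI$$
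lie in $\Theta_\beta$. Here the $\xi_t$ have density $q(\xi)=\cos^2(\pi\xi/2)$ on $[-1,1]$, and the $\chi_t$ are signs. All are independent of each other and of $\nu$. The signs have mean $0$ under $\mathbb P_0$ and mean $\epsilon\le1/2$ under $\mathbb P_1$.

**Lemma 12.**

(a) For any causal trajectory, $|\mathbb E\sum_t\eta_t^\top\theta z_t^*|\lesssim\sqrt{\mathbb EU}$.

(b) $\mathbb E_0U\lesssim\mathcal R$.

(c) The laws of the learner's history satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\lesssim\epsilon^2\,\mathbb E_0\sum_t\langle\Delta_t,\phi(z_t)\rangle^2$.

*Proof.* (a) Write $\eta=G*v$. Then $|v_r|\lesssim|\eta_r|$, and $v_r$ is independent of later innovations. The expectation equals
$$\sum_{r\le T}\mathbb E\,v_r^\top\sum_{0\le k<r}\Big(\sum_{j\le T-r}G_j^\top\theta Z_{j+k}\Big)\nu_{r-k}.$$
The condition $\Pi\theta Z=0$ says that $\sum_{j\ge0}G_j^\top\theta Z_{j+k}=0$ for all $k\ge0$. So the bracket is $O(\lambda^{T-r+k})$. Apply the Cauchy–Schwarz inequality.

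(b) The excess cost over $z^*$ is $\sum_t(\eta_t^\top\theta_t\eta_t+2\eta_t^\top\theta_tz^*_t)$. By (a), its expectation is at least $\mathbb E_0U/\beta-O(\sqrt{\mathbb E_0U})$. By Lemma 10(a), it is at most $\mathcal R+O(1)$.

(c) Given the past and $z_t$, the feedback is equivalent to $\chi_tx+\xi_t$, where $x=\langle\Delta_t,\phi(z_t)\rangle$. Put $q_\pm=q(\cdot\mp x)$. Bounding KL by $\chi^2$, the divergence in this round is at most
$$\epsilon^2\int\frac{(q_+-q_-)^2}{q_++q_-}\le2\epsilon^2\int(\sqrt{q_+}-\sqrt{q_-})^2\lesssim\epsilon^2x^2 .$$
Sum using the chain rule. ∎

### C.2 Proof of Theorem 2

Fix $(\theta,\Delta,\delta)$ in the definition of $\rho_T(\beta^-)$. If $s\lesssim\iota$, its term is $O(1)$. So by Lemma 9(b) we may assume $\|\Pi\Delta Z(\theta)\|\gtrsim s>0$.

Take $\Delta_t=\Delta$ and $\epsilon^2=L\mathcal R/(Ts^2)$, for a large constant $L$. If $\epsilon>1/2$, then $\mathcal R\gtrsim s^2T$, and (3) finishes the proof.

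Otherwise let $z'=Z(\theta+c_0\epsilon\Delta)*\nu$, $U'=\sum_t|z_t-z_t'|^2$ and $W=\sum_t|z_t^*-z'_t|^2$. The proof of Lemma 12(b) gives $\mathbb E_1U'\lesssim\mathcal R$. By Lemma 9(a) and exponential decay,
$$\mathbb EW\ge T\|Z(\theta+c_0\epsilon\Delta)-Z(\theta)\|^2-O(1)\gtrsim L\mathcal R .$$
As $W$ is a nonnegative Gaussian quadratic form, $\mathbb EW^2\le3(\mathbb EW)^2$. The Paley–Zygmund inequality gives $\mathbb P(W\ge\mathbb EW/2)\ge1/12$.

Since $W\le2U+2U'$, the event $\{U\ge\mathbb EW/8\}$ has probability at least $1/12-O(1/L)$ under $\mathbb P_1$. Under $\mathbb P_0$ it has probability $O(1/L)$. By Pinsker's inequality, $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\gtrsim1$.

The trajectory $z^*$ is within total mean squared distance $O(1)$ of its stationary version. Lemma 12 and (4) therefore give
$$1\lesssim\epsilon^2\Big(T\iota^2+Tp(\delta)+\frac{\mathcal R}{\delta^2}\Big)\lesssim\frac{\mathcal R(\iota^2+p(\delta))}{s^2}+\frac{\mathcal R^2}{Ts^2\delta^2}.$$
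One of the last two terms is $\gtrsim1$, which is the claim. ∎

### C.3 Proof of Theorem 3

**The noise.** Take $\theta=I$ and $S=I$. If $PB=0$, the optimal cost from every state in the range of $B$ would be zero, forcing all $CA^jB=0$. So $PB\ne0$, and we can choose $F$ near $-BK$ with $A-FC$ stable and $B^\top PF\ne0$. Then $U_0\ne0$. Fix a unit vector $v$ with $v^\top U_0\ne0$.

Let $w_t=F\nu_t$ and $e_t=\nu_t$, with $\nu_t$ uniform on the ball of radius $\sqrt{d+2}$. Rescaling meets any prescribed noise bound.

**The perturbation.** Define
$$D(z)=\frac{\mathrm{diag}(-|u|^2I,\ |y|^2I)}{\sqrt n\,(1+|z|^2)},\qquad z_t'=\sum_{j\ge0}G_jv\,\nu^1_{t-k-j}.$$
Then $z^\top D(z)z=0$ and $|D(z)|\le\min(1,|z|)$.

As $k\to\infty$ with $t\ge2k$, the pair $(z^*_t,z'_t)$ converges in law to an independent pair $(z,z')$. The covariance of $z'$ dominates $G_0vv^\top G_0^\top$. Moreover $(G_0v)^\top D(z)z$ is a positive multiple of $|y|^2v^\top u$, which is not almost surely zero. So $\mathbb E|z'^\top D(z)z|>0$. By Fatou's lemma we can fix $k$ such that $\mathbb E|z_t'^\top D(z^*_t)z_t^*|\gtrsim1$ for all $t\ge2k$.

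Set $\Delta_t=\mathrm{sign}(z_t'^\top D(z^*_t)z_t^*)\,D(z_t^*)$ and $\epsilon=T^{-1/4}$. All noises and costs can be drawn before the game.

**The comparator.** By Lemma 12(a), the expected excess cost of $z^*-\kappa z'$ over $z^*$ under $\mathbb P_1$ is at most
$$O(\kappa^2T+\kappa\sqrt T)-\Omega(\kappa\epsilon T).$$
With $\kappa$ a small multiple of $\epsilon$, this is at most $-c_2\sqrt T$ for a constant $c_2>0$. By Lemma 10(a), a DRC does as well up to $O(1)$.

**The learner.** Suppose $\mathcal R\le\alpha^2\sqrt T$ for a small constant $\alpha$. By (4), $|\langle\Delta_t,\phi(z_t)\rangle|\le\sqrt2|\eta_t|$. So Lemma 12 gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\lesssim\alpha^2$. By the Markov and Pinsker inequalities, $\mathbb P_1(U>\alpha\sqrt T)\lesssim\alpha$. Hence
$$\mathbb E_1\sqrt U\lesssim\sqrt\alpha\,\big(T^{1/4}+\sqrt{\mathbb E_1U}\big).$$
Since $|z^*_t|\lesssim1$, the learner's expected excess cost over $z^*$ under $\mathbb P_1$ is at least
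$$\mathbb E_1U/\beta-O(\sqrt{\mathbb E_1U})-O(\epsilon\sqrt T\,\mathbb E_1\sqrt U)\ge-O(1+\sqrt{\alpha T}).$$
Its regret is thus at least $(c_2-O(\sqrt\alpha))\sqrt T-O(1)$. For small $\alpha$ this contradicts $\mathcal R\le\alpha^2\sqrt T$. ∎

## Appendix D The Regret Spectrum (Section 5)

We use one result from real geometry.

**Lemma 13 (Uniform asymptotics; Miller, 1994).** Let $g(x,t)$ be a real semialgebraic function of a finite-dimensional parameter $x$ and of $t>0$. There is a finite set of rationals with the following property. For each $x$, either $g(x,t)=0$ for all large $t$, or $g(x,t)/t^r$ has a finite nonzero limit as $t\to\infty$ for some $r$ in the set.

### D.1 Proof of Theorem 4

Insert $2|z|^{-4}=\int_0^\infty r^{-5}e^{-|z|^2/2r^2}dr$ into the definition of $\iota$. With $\Sigma_r=\Sigma(\Sigma+r^2I)^{-1}$, this gives
$$\iota^2\asymp\int_0^\infty\Phi(r)\frac{dr}r,\qquad \Phi(r)=\det(I+\Sigma/r^2)^{-1/2}\,|\Sigma_r^{1/2}\Delta\Sigma_r^{1/2}|^2 .$$
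Working in the eigenbasis of $\Sigma$, we see that $\Phi$ varies by a bounded factor on each interval $[r,2r]$. Also $\Phi(r)\lesssim\min(r,r^{-4})$. Hence
$$\sup\Phi\lesssim\iota^2\lesssim\log T\cdot\sup\Phi+1/T .$$

In (2), replace $\iota^2$ by $\sup\Phi$ and $p(\delta)$ by $\det(I+\Sigma/\delta^2)^{-1/2}$. By (3) and Lemma 8(a), this changes $\rho_T(\beta)$ by a factor $O(\log T)$. The new function is semialgebraic in $(\beta,T)$ and nondecreasing in $\beta$.

By Lemma 13, $\rho_T(\beta)=\tilde\Theta(T^{\mu(\beta)})$, where $\mu(\cdot)$ is a nondecreasing step function with finitely many rational values. Away from its jumps, Theorems 1 and 2 match. Finally, Lemma 8(c) gives
$$\rho_T\lesssim\sup_\delta\min\{\delta^{-(n-1)},\delta\sqrt T\}=T^{(n-1)/2n}.\qquad∎$$

### D.2 The single-input formula

**Proposition 14.** Let $d_u=1$ and $d\ge2$. Up to a factor $O(\log T)$, $\rho_T(\beta)$ equals
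$$1\vee\sup_{\theta\in\Theta_\beta:\ \omega>0}\min\Big\{\tau^{-2},\ \omega^2\tau^{-d},\ \omega^{\frac{d+2}{d+1}}T^{\frac d{2d+2}}\Big\}.$$
Suppose further that $\tau\gtrsim\omega^\ell$ on $\Theta_\beta$, and that $\tau\lesssim\omega^\ell$ on a subset where $\omega$ takes all small positive values. Then $\rho_T(\beta)=\tilde\Theta(T^{\mu(d,\ell)})$, where $\mu(2,1)=0$ and otherwise
$$\frac1{\mu(d,\ell)}=2+\frac2d+\frac{2(d+2)}{d\min\{2\ell,\ d\ell-2\}}. \tag{8}$$

*Proof.* Write $u=k^\top y+\zeta$ with $\zeta$ independent of $y$. Then $\mathrm{sd}(\zeta)=\tau$ and $\omega\asymp|k|+\tau$. With $\Delta'=\Delta_Q+\Delta_Rkk^\top$,
$$z^\top\Delta z=y^\top\Delta'y+\Delta_R(2\zeta k^\top y+\zeta^2).$$

*Upper bound.* We have $s\lesssim|\Delta'|+|\Delta_R|\omega$. Lemma 8(b) gives $\iota\gtrsim|\Delta'|+|\Delta_R|\omega\tau$. If $|\Delta'|\ge|\Delta_R|\omega$, the term in (2) is $O(1)$. Otherwise $s\lesssim|\Delta_R|\omega\le\omega$. By Lemma 8(c), the term is then at most a constant times
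$$1+\min\{\tau^{-2},\ \omega^2\tau^{-d},\ \omega^2\delta^{-d},\ \omega\delta\sqrt T\}.$$
The last two entries meet at $\delta^{d+1}=\omega/\sqrt T$, where they equal the third entry of the claimed formula.

*Lower bound.* Take this $\delta$, and take $\Delta$ proportional to $\mathrm{diag}(-kk^\top,1)$. Then $s\gtrsim\omega$. Since $|z|\gtrsim|y|+|\zeta|$,
$$|\langle\Delta,\phi(z)\rangle|\lesssim\omega\min(1,|\zeta|/|y|)+\min(1,\zeta^2/|y|^2).$$
Lemma 8(d) with $\epsilon=\max(\tau,1/T)$ gives $\iota^2\lesssim(\omega^2\tau^2+\tau^d)\log T+1/T$. Now use $p(\delta)\lesssim\delta^d$ and (3).

Finally, substituting $\tau=\omega^\ell$ and maximizing over $\omega$ gives (8). ∎

### D.3 Proof of Theorem 6

In both examples, let the state store the finitely many past inputs and innovations that appear. Then $S=I$, and both $A$ and $A-FC$ are nilpotent. So these are Gaussian plants with $K=0$. We verify Proposition 14 with the same $\ell$ for all $\beta>1$. Theorems 1 and 2 then give the rates.

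**(a)** Up to a term independent of the policy, the stationary cost is $(R+Q_{11})\mathbb Eu_t^2+2Q_{12}\mathbb E[u_t\nu^1_{t-1}]$. So the optimal input is $u_t=-Q_{12}\nu^1_{t-1}/(R+Q_{11})$. It is independent of $y_t$, so $\tau=\omega\asymp|Q_{12}|$. Thus $\ell=1$, and $\mu(3,1)=1/6$.

**(b)** Let $\mathsf L$ be the lag operator and $N=b-a$.

*The optimal input.* By the Fejér–Riesz theorem,
$$R+\sum_{j,j'\le a}Q_{jj'}e^{i(j-j')\varphi}=c\,|\psi(e^{i\varphi})|^2,$$
where $\psi$ is a real polynomial of degree less than $a$, with $\psi(0)=1$ and no zeros in the closed unit disc. Uniformly on $\Theta_\beta$, we have $c\asymp1$ and $|\psi|\asymp1$ on the circle.

Up to a term independent of the policy, the stationary cost is
$$c\,\mathbb E(\psi(\mathsf L)u_t)^2-2\sum_{j=0}^{N-1}Q_{1,a+j+1}\,\mathbb E[u_t\nu_t^{a+j}].$$
The coefficient of $\nu_t$ is the same in $u_t$ and in $\psi(\mathsf L)u_t$. So the optimum is
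$$\psi(\mathsf L)u_t=\sum_{j=0}^{N-1}f_j\nu_t^{a+j},\qquad f_j=Q_{1,a+j+1}/c .$$
In particular $\omega\asymp|f|$. Put $f_N=0$.

*The residual.* Let $k^*\in\mathbb R^d$ have entries $k^*_{a+j}=f_j$ and zeros elsewhere. The coefficient of $\nu_t$ in $u_t-k^\top y_t$ is $k^*-k$. So the minimizing $k$ is within $\tau$ of $k^*$, and $\tau\asymp\mathrm{sd}(u-k^{*\top}y)$. Multiplying by $\psi$ and reading off each innovation gives
$$\tau\asymp\max_{0\le j<N}\big\|(1-f_0\mathsf L^a)f_j-\psi(\mathsf L)(f_j-f_{j+1}\mathsf L)\big\|. \tag{9}$$

*The inequality $\tau\gtrsim\omega^{b/a}$.* Let $\kappa=O(1)$ be the linear coefficient of $\psi$. The linear coefficients in (9) give $|f_{j+1}-\kappa f_j|\lesssim\tau$. Hence
$$|\kappa|^N|f_0|\lesssim\tau,\qquad \omega\lesssim|f_0|+\tau .$$
The case $j=0$ of (9) now gives $|f_0|\,\|1-f_0\mathsf L^a-\psi(\mathsf L)(1-\kappa\mathsf L)\|\lesssim\tau$. Apply the bounded functional $\sum_{i\le a}r_i\mathsf L^i\mapsto\sum_ir_i\kappa^{a-i}$, which annihilates multiples of $1-\kappa\mathsf L$. We obtain
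$$|f_0|\,|\kappa^a-f_0|\lesssim\tau .$$
If $|\kappa|^a\ge|f_0|/2$, then $\tau\gtrsim|f_0|^{1+N/a}=|f_0|^{b/a}$. Otherwise $\tau\gtrsim f_0^2\gtrsim|f_0|^{b/a}$, because $b\ge2a$. In both cases $\tau\gtrsim\omega^{b/a}$.

*Tightness.* For small $\kappa>0$, take $\psi=\sum_{j<a}\kappa^j\mathsf L^j$ and $f_j=\kappa^{a+j}$ for $j<N$. To realize these, let $R$ and the diagonal of $Q$ equal $1$, and put $c=(a+1)/\|\psi\|^2$. Choose $Q_{12},\dots,Q_{1a}$ to match the nonconstant Fourier coefficients of $c|\psi|^2$. Put $Q_{1,a+j+1}=cf_j$, extend symmetrically, and set the other entries to zero. This cost is $I+O(\kappa)$, so it lies in every $\Theta_\beta$ for small $\kappa$.

Every polynomial in (9) vanishes except the last, which is $-\kappa^b\mathsf L\psi$. So $\omega\asymp\kappa^a$ and $\tau\asymp\kappa^b$. Thus $\ell=b/a$, and (8) gives the stated exponent.

*All rationals.* Given a rational $\mu\in[2/5,1/2)$, write $1/\mu-2=r/q$ in lowest terms, so that $q\ge2r$. Choose integers $a\ge2$ and $b$ with $rb-qa=2$. Then $b>2a$. With $d=q(a+b)$,
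$$\frac2d+\frac{(d+2)a}{db}=\frac{2(a+b)+da}{db}=\frac{2+qa}{qb}=\frac rq.\qquad∎$$

### D.4 Proof of Theorem 5

Call a positive definite cost *singular* if $\tau=0$, and *idle* if $\omega=0$.

We first build a test direction from any $\zeta=v^\top u-k^\top y$ with $|v|=1$ and $|k|\lesssim1$. Let $v'$ be a top principal direction of $u$. Define $\Delta\in\mathcal D$ by
$$z^\top\Delta z=\begin{cases}\zeta\,(v^\top u+k^\top y),&k\ne0,\\ \zeta\,v'^\top u,&k=0.\end{cases} \tag{10}$$
Then $|\Delta|\asymp1$ and $|\langle\Delta,\phi(z)\rangle|\lesssim\min(1,|\zeta|/|y|)$. Moreover $s+\mathrm{sd}(\zeta)\gtrsim|k|$ in the first case, and $s+\mathrm{sd}(\zeta)\gtrsim\omega$ in the second.

Also, Lemma 8(b) gives $|\Delta_Q|\lesssim\iota+\omega^2$ for every unit $\Delta$. Hence
$$s\lesssim|\Delta_Q|+\omega\lesssim\iota+\omega. \tag{11}$$

**Case 1: no cost is singular, or every cost is idle.** In the first situation, $\iota\gtrsim1$ by compactness and Lemma 8(c). In the second, $s\lesssim\iota$ by (11). So $\mu=0$.

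**Case 2: some singular cost is not idle.** Apply (10) with $\zeta=0$ almost surely. Then $\iota=0<s$. Since $p(\delta)\lesssim\delta^d$, formula (2) gives $\mu\ge d/(2d+2)\ge1/4$.

**Case 3: all singular costs are idle, and both idle and non-idle costs exist.**

**Lemma 15.** In Case 3, $A$ is stable and $d\ge2$. Moreover, one of the following holds.

(i) $\tau\gtrsim\omega$ on every $\Theta_\beta$.

(ii) Along some segment $\theta^0+\kappa\theta^1$ with $\theta^0\succ0$ and $\kappa\downarrow0$, we have $\omega\asymp\kappa$ and $\mathrm{sd}(v^\top u-\kappa k^\top y)=O(\kappa^2)$, for a fixed unit $v$ and a fixed $k$.

*Proof.* At an idle cost, the open-loop output response $Y^\circ$ is square summable. Writing $A=(A+BKC)-BKC$ then shows that $A^jF\to0$. A left eigenvector of $A$ with eigenvalue of modulus at least one would annihilate $F$. This contradicts the stability of $A-FS^{-1}C$, so $A$ is stable.

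Let $\mathcal G$ be the bounded open-loop operator from input sequences to output sequences. The optimal input and output responses are
$$U(\theta)=-(R+\mathcal G^*Q\mathcal G)^{-1}\mathcal G^*QY^\circ,\qquad Y(\theta)=Y^\circ+\mathcal GU(\theta).$$
So the idle costs are the positive definite elements of the subspace $\mathcal I=\{\theta:\mathcal G^*QY^\circ=0\}$, and $\omega\asymp\mathrm{dist}(\theta,\mathcal I)$. If $d=1$, either all costs are idle or none is. Hence $d\ge2$.

Suppose $\tau/\omega\to0$ along a sequence in some $\Theta_\beta$. Write its terms as $\theta_j^0+\kappa_j\theta_j^1$, with $\theta^0_j\in\mathcal I$ and $\theta^1_j$ a unit vector orthogonal to $\mathcal I$. Every limit point is singular, hence idle, so $\kappa_j\to0$. Let $(v_j,k_j)$ attain $\tau$. Then $|k_j|\lesssim\kappa_j$.

Pass to a subsequence on which $(\theta_j^0,\theta_j^1,v_j,k_j/\kappa_j)\to(\theta^0,\theta^1,v,k)$. Then $U/\kappa_j$ converges to
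$$U^1=-(R^0+\mathcal G^*Q^0\mathcal G)^{-1}\mathcal G^*Q^1Y^\circ\ne0,$$
and $v^\top U^1=k^\top Y^\circ$. On the segment $\theta^0+\kappa\theta^1$ we have $U=\kappa U^1+O(\kappa^2)$ and $Y=Y^\circ+O(\kappa)$. This gives (ii). ∎

We now finish Case 3, taking $\beta$ large.

- **$d\ge3$.** By continuity, some cost has $\omega=T^{-1/6}$. Take $\Delta=\mathrm{diag}(0,v'v'^\top)$ and $\delta=\omega$. Then $s\asymp\omega$, and Lemma 8 gives $\iota^2+p(\delta)=\tilde O(\omega^3)$. So $\mu\ge1/6$.
- **$d=2$ and (i) holds.** Lemma 8(a,c) gives $\iota^2\gtrsim p(\tau)\asymp\omega^2$. By (11), $s\lesssim\iota$. So $\mu=0$.
- **$d=2$ and (ii) holds.** Apply (10) to $\zeta=v^\top u-\kappa k^\top y$. Then $s\gtrsim\kappa$, and Lemma 8(d) gives $\iota^2\lesssim\kappa^4\log(1/\kappa)$. Taking $\delta=\kappa^2$ and $\kappa=T^{-1/10}$ gives $\mu\ge1/5$. ∎

### D.5 Proof of Theorem 7

Let $d_u=1$. Case 1 gives $\mu=0$. In Case 2 the lower bound meets the upper bound of Theorem 4, and only three of the resulting values lie below $2/5$.

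In Case 3, fix a large $\beta$. The function $r\mapsto\min\{\tau(\theta):\theta\in\Theta_\beta,\ \omega(\theta)=r\}$ is semialgebraic, positive and at most $r$. So it is $\asymp r^\ell$ near zero for some $\ell\ge1$. Proposition 14 gives $\mu=\mu(d,\ell)$. Lemma 15 gives $\ell=1$ or $\ell\ge2$.

**Claim.** For fixed integers $d$ and $L$, only finitely many $\ell\in[2,L]$ occur, whatever the state dimension.

*Proof.* Since $A$ is stable, the response $Z^k$ of the static feedback $u=k^\top y$ is analytic in $k$ near $0$. The difference $Z(\theta)-Z^k$ is the effect of injecting $U(\theta)-k^\top Y(\theta)$ into this stable loop. So Lemma 9(a) gives, under the optimal policy for $\theta$,
$$\mathrm{sd}(u-k^\top y)\asymp\|Z(\theta)-Z^k\|\asymp\|\Pi\theta Z^k\|.$$
Define
$$\Xi(\kappa)=\min\{\|\Pi\theta Z^k\|^2:\ |k|=\kappa,\ \theta\in\Theta_\beta\}.$$
For some constant $c>0$ we have $\mathrm{sd}(u-k^\top y)\ge\max\{\tau,\ c|k|-\omega\}$. Hence $\Xi(\kappa)\gtrsim\kappa^{2\ell}$. Conversely, at costs with $\tau\asymp\omega^\ell$ and $\omega\to0$, the regression coefficient of $u$ on $y$ has $|k|\asymp\omega$. So $\Xi(\kappa)\lesssim\kappa^{2\ell}$ along a sequence $\kappa\to0$.

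The function $\|\Pi\theta Z^k\|^2$ is quadratic in $\theta$. Replacing it by its Taylor polynomial of degree $2L$ in $k$ changes $\Xi$ by $O(\kappa^{2L+1})$. The modified $\Xi$ is semialgebraic and has order exactly $2\ell$ at zero. It belongs to a single semialgebraic family, depending only on $(d,L)$, whose parameters are $\beta$ and the Taylor coefficients. Lemma 13 with $t=1/\kappa$ proves the claim. ∎

Now fix $\varepsilon>0$ and consider exponents at most $2/5-\varepsilon$. The values $\mu(d,1)$ converge to $1/3$. For $\ell\ge2$ and $d\ge3$, formula (8) gives $1/\mu\le5/2+3/d$, so $d$ is bounded in terms of $\varepsilon$.

For each fixed $d\ge2$, the claim shows that exponents can accumulate only as $\ell\to\infty$. By (8) the limit is $d/(2d+2)$. This is below $2/5$ only for $d=2$ and $d=3$, where it equals $1/3$ and $3/8$. ∎
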